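# Smoothness Does Not Rescue Full-Batch Learning in Non-Euclidean Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of the empirical risk and its derivatives are needed to learn a smooth convex loss over a high-dimensional $\ell_p$-ball, $p>2$. The black-box reduction of Vary, Martínez-Rubio and Rebeschini reaches the optimal excess risk from $n$ samples with $\widetilde O(n^{(p-1)/(p+2)})$ oracle calls. We show that the optimal number is $\Theta(n^{p/(2p+4)})$, although $O(n^{1/(p+2)})$ calls minimize the empirical risk to the same accuracy. Moreover, every method that optimizes at the best possible rate has constant excess risk on some smooth instance. Hence, in contrast to the Euclidean case, no reduction based on the empirical risk gives uniform stability at the original convergence rate. A polynomial gap between learning and optimization persists for smoothness of every order below $p$, and closes at order $p$.

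## 1 Introduction

We study the cost of turning an optimization algorithm into a learning algorithm. Let $\mathcal B$ be the unit $\ell_p$-ball of $\mathbb R^d$, and let $f(x)=\mathbb E_{z\sim P}[\ell(x;z)]$ be the population risk of a convex loss. A sample $S$ of $n$ independent draws from $P$ defines the empirical risk $f_S(x)=\frac1n\sum_i\ell(x;z_i)$. An estimator $\hat x$ has *excess risk* and *optimization error*
$$\delta f(\hat x)=f(\hat x)-\min_{\mathcal B}f,\qquad \mathcal E_{\rm opt}(\hat x)=f_S(\hat x)-\min_{\mathcal B}f_S .$$
In high dimension, a small optimization error does not imply a small excess risk [SSSS09]. Uniform stability is the usual way to connect the two.

For smooth Euclidean losses this connection is nearly free. Attia and Koren [AK22] make any optimization algorithm uniformly stable while losing only a logarithm in its rate, and they ask for such a conversion in other norms. Vary, Martínez-Rubio and Rebeschini [VMR24] give one for $\ell_p$, using uniformly convex regularization.

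For $p>2$, their Theorem 9 preserves a rate $T^{-\gamma}$ in the number $T$ of oracle calls and gives stability $(T^\gamma/n)^{1/(p-1)}$. However, it assumes $T\gtrsim n^{1/\gamma}$, where this stability bound is at least of constant order. To reach the optimal excess risk $n^{-1/p}$, their Corollaries 12 and 14 use about $n^{(p-1)/(p+2)}$ calls. This is the $(p-1)$-th power of the cost of optimization, which raises the following question:

> *For smooth losses in $\ell_p$, $p>2$, must learning from the empirical risk cost polynomially more than minimizing it, and if so, how much more?*

### 1.1 Contributions

We answer this question for *full-batch* methods, which access the data only through local information about $f_S$. They include the reductions of [AK22, VMR24], applied to any base algorithm that uses derivatives of its objective.

**The optimal oracle complexity.** For smooth losses, the minimax excess risk after $T$ calls is
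$$\Theta\big(n^{-1/p}+T^{-2(p+2)/p^2}\big)$$
for all sample sizes up to a doubly exponential threshold (Corollary 6). Thus $\Theta(n^{p/(2p+4)})$ calls are necessary and sufficient for the optimal risk. For $p=4$, optimization takes $n^{1/6}$ calls, learning takes $n^{1/3}$, and the bound of [VMR24] is $n^{1/2}$. For Lipschitz losses the answer is $\Theta(n^p)$. The lower bounds hold for randomized methods in polynomial dimension.

**No reduction preserves the rate.** A full-batch method with the optimal optimization error $O(T^{-1-2/p})$ has excess risk $\Omega(1)$ on some smooth instance, even with exponentially many samples (Corollary 7). For $p>1+\sqrt5$, not even the unaccelerated rate $1/T$ can be preserved.

**Higher-order smoothness.** Bounding $\kappa$ derivatives of the losses leaves a polynomial gap whenever $\kappa<p$. At $\kappa=p$ it disappears, up to logarithms. Table 1 collects the rates.

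| Smoothness | Optimization | Learning, lower bound | Learning, upper bound |
|---|---|---|---|
| $\kappa=1$ | $T^{-1/p}$ | $T^{-1/p^2}$ | $T^{-1/p^2}$ |
| $\kappa=2$ | $T^{-(p+2)/p}$ | $T^{-2(p+2)/p^2}$ | $T^{-2(p+2)/p^2}$ |
| $3\le\kappa<p$ | $T^{-r}$ | $\widetilde\Omega(T^{-r\kappa/p})$ | $T^{-2r/(p-\kappa+2)}$ |
| $\kappa=p$ | $T^{-p}$ | | $\widetilde O(T^{-p})$ |

*Table 1: Error after $T$ full-batch calls, where $r=\kappa-1+\kappa/p$. The learning columns omit the statistical term $n^{-1/p}$.*

### 1.2 Related work

The closest lower bound is due to Amir, Carmon, Koren and Livni [ACKL21], who introduced the full-batch model. They show that excess risk $\varepsilon$ requires $\Omega(\varepsilon^{-4})$ calls for nonsmooth Euclidean losses, in dimension exponential in $n$. In their construction, a tiny sample-dependent term breaks ties in a nonsmooth maximum and so changes the gradient by a constant. A smooth function cannot react in this way, and by [AK22] there is no polynomial gap for smooth Euclidean losses. We replace tie-breaking by a gradual amplification that uses the geometry of $\ell_p$.

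Other lower bounds concern particular algorithms, such as gradient descent [SSK24, Liv24], Nesterov's method [AK21] and empirical risk minimization [BL26]. The idea of letting the iterate encode the whole sample appears in [SSK24, Liv24]. Our penalty on unseen examples follows Feldman [Fel16]. We also use Nemirovski's maximum of shifted linear functions [NY83] and the local smoothing of Guzmán and Nemirovski [GN15].

The optimization exponent $r$ is known to be optimal; see [GN15] for $\kappa\le2$ and [CGM25] for higher orders. Our upper bound uses the regularizer of [VMR24] and a standard accelerated scheme in the style of [DG21, Nes21]. The improvement comes from showing that a less accurate solution suffices.

**Notation and terminology.** Throughout, $2<p<\infty$. We write $\|\cdot\|$ for the $\ell_p$-norm and $\|\cdot\|_*$ for its dual. The positive constants $c,C$, and those hidden in asymptotic notation, depend only on $p$. The radius and the regularity constants are normalized to one.

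## 2 Preliminaries

### 2.1 Smoothness and oracle access

**Definition 1 (Smoothness of order $\kappa$).** For $j\ge1$, let $\|\nabla^jg\|$ be the Lipschitz constant of $\nabla^{j-1}g$ on $3\mathcal B$, in operator norm. For an integer $\kappa\geq1$, the class $\mathcal F_\kappa$ consists of the convex $g:\mathbb R^d\to\mathbb R$ with $\|\nabla^jg\|\le1$ for $1\le j\le\kappa$.

Thus $\kappa=1$ gives Lipschitz losses and $\kappa=2$ gives the smooth losses of [VMR24].

**Definition 2 (Full-batch method).** A full-batch method with $T$ calls chooses $T$ points of $\mathcal B$, adaptively and possibly at random. At each point it receives the germ of $f_S$, and in particular all derivatives that exist. It then outputs $\hat x\in\mathcal B$. It knows the parameters of the problem but has no other access to the losses.

We write $\mathfrak R_\kappa(n,T)$ for the minimax expected excess risk of these methods over losses in $\mathcal F_\kappa$, with a supremum over $d$. For $\kappa<p$ and a target optimization error $\varepsilon$, put
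$$r=\kappa-1+\frac\kappa p,\qquad \rho=(\varepsilon T^r)^{-1/(p-\kappa)}. \tag{1}$$
The range $T^{-r}\le\varepsilon\le T^{-r\kappa/p}$ is equivalent to $\varepsilon\le\rho^\kappa\le1$.

### 2.2 Algorithmic stability

The *uniform stability* $\mathcal E_{\rm stab}$ of a method is the supremum of $|\mathbb E\,\ell(\hat x;z)-\mathbb E\,\ell(\hat x';z)|$ over $z$ and over samples that differ in one point. Here $\hat x,\hat x'$ are the two outputs, and expectations are over the method's randomness. By [BE02],
$$\mathbb E[\delta f(\hat x)]\le\mathcal E_{\rm stab}+\mathbb E[\mathcal E_{\rm opt}(\hat x)]. \tag{2}$$
Let $x_\varepsilon$ minimize $f_S+\varepsilon\|\cdot\|^p$ over $\mathcal B$. For convex $1$-Lipschitz losses its uniform stability is at most $C(n\varepsilon)^{-1/(p-1)}$ [VMR24, Lemma 5]. Hence
$$\mathbb E[\delta f(x_\varepsilon)]\le\varepsilon+C(n\varepsilon)^{-1/(p-1)}. \tag{3}$$

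## 3 Excess risk with a limited number of oracle calls

To inherit (3), the analysis of [VMR24] approaches $x_\varepsilon$ to within a distance of order $\varepsilon$. For smooth losses, distance $\sqrt\varepsilon$ is enough, even when the minimizer lies on the boundary.

**Lemma 3 (Risk near a good point).** For losses in $\mathcal F_2$ and any two estimators $\hat x,x'\in\mathcal B$,
$$\mathbb E[\delta f(\hat x)]\le2\,\mathbb E[\delta f(x')]+\mathbb E\|\hat x-x'\|^2+\mathbb E[\mathcal E_{\rm opt}(\hat x)]+4n^{-1/p}.$$

The proof is in Appendix B.1. An accelerated method comes within distance $O(\rho)$ of $x_\varepsilon$, which gives the next result, proved in Appendix B.2.

**Theorem 4 (Upper bound).** Let $1\le\kappa<p$ and $T^{-r}\le\varepsilon\le1$. There is a deterministic full-batch method with $T$ calls such that, for losses in $\mathcal F_\kappa$,
$$\mathcal E_{\rm opt}(\hat x)\le C\varepsilon,\qquad \mathbb E[\delta f(\hat x)]\le C\big(\varepsilon+(n\varepsilon)^{-1/(p-1)}+\rho^{\min\{\kappa,2\}}\big).$$
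If $p$ is an integer, then $\mathfrak R_p(n,T)\le C\big(n^{-1/p}+(\log(2T)/T)^p\big)$.

### 3.1 Lower bound on the excess risk

Our main result shows that the term in $\rho$ is unavoidable.

**Theorem 5 (Lower bound).** Let $1\le\kappa<p$, and suppose that
$$T^{-r}\le\varepsilon\le T^{-r\kappa/p},\qquad n\le\exp\exp\big(T^{r/(4p)}\big),\qquad d\ge(2nT)^C.$$
Put $\lambda=1$ if $\kappa\le2$, and $\lambda=\log^{\kappa-1}(2T)$ otherwise. For every full-batch method with $T$ calls, there are differentiable losses in $\mathcal F_\kappa$ and a distribution $P$ such that, with probability at least $0.9$, one of the following holds:

1. $\mathcal E_{\rm opt}(\hat x)\ge c\varepsilon/\lambda$ and $\delta f(\hat x)\ge c\varepsilon/\lambda$;
2. $\delta f(\hat x)\ge c\rho^\kappa/\lambda$.

For $\kappa\le2$ and $n\ge\varepsilon^{-p}$, Theorems 4 and 5 therefore determine the whole trade-off between optimization error and excess risk.

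The proof is in Appendix B.3. Its idea is as follows. The objective has slope $\varepsilon$ along a hidden sign vector, and the oracle shows this vector with a sample-dependent fraction $\theta$ of its entries erased. The erasure changes the objective by only $\varepsilon\theta$, but it displaces the solution by $\theta^{1/p}$.

A function in $\mathcal F_\kappa$ can respond to that displacement by $\theta^{\kappa/p}$. If it must also keep the erased signs hidden for $T$ calls, it can still respond by $\theta^{\kappa/p}T^{-r}$. This response pays for erasing a fraction $\theta'$ of a second block of coordinates, where
$$\varepsilon\theta'\approx\theta^{\kappa/p}T^{-r}.$$
Since $\kappa<p$, a chain of $O(\log\log n)$ blocks carries a polynomially small erasure to the fixed point $\theta\approx\rho^p$. Examples outside the sample then charge $\rho^\kappa$ for the last erasure.

## 4 Limits of black-box uniform stability

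Balancing the terms above gives the minimax risk. The results of this section are proved in Appendix C.

**Corollary 6 (Minimax excess risk).** Let $n\le\exp\exp(T^{r/(4p)})$. For $\kappa\in\{1,2\}$,
$$\mathfrak R_\kappa(n,T)=\Theta\big(n^{-1/p}+T^{-r\kappa/p}\big).$$
In particular, excess risk $O(n^{-1/p})$ takes $\Theta(n^{p/(2p+4)})$ calls for smooth losses and $\Theta(n^p)$ calls for Lipschitz losses. For $3\le\kappa<p$,
$$c\big(n^{-1/p}+T^{-r\kappa/p}/\lambda\big)\le\mathfrak R_\kappa(n,T)\le C\big(n^{-1/p}+T^{-2r/(p-\kappa+2)}\big).$$

The next corollary concerns methods that optimize faster than it is possible to learn.

**Corollary 7 (Fast optimization forces overfitting).** Let $\kappa=2$, $A\geq1$ and $2(p+2)/p^2<\gamma\le1+2/p$. Let $T$ be large enough in terms of $p,A,\gamma$, and let $n,d$ be as in Theorem 5. Suppose a full-batch method with $T$ calls satisfies $\mathbb E[\mathcal E_{\rm opt}]\le AT^{-\gamma}$ for all losses in $\mathcal F_2$. Then on some instance both $\mathbb E[\delta f(\hat x)]$ and $\mathcal E_{\rm stab}$ are at least
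$$c\,\big(AT^{1+2/p-\gamma}\big)^{-2/(p-2)}.$$

This bound does not decrease with $n$, and it is a constant at the optimal rate $\gamma=1+2/p$. For these $\gamma$, the condition $T\gtrsim n^{1/\gamma}$ in [VMR24, Theorem 9] cannot be dropped, either for their algorithm or for any other full-batch reduction.

**Remark 8 (Minimizers inside the domain).** The Lipschitz bound in [VMR24] is derived from a global minimizer that lies in the domain. Theorem 5 for $\kappa=2$ remains true when every loss is required to have such a minimizer.

## 5 Conclusion

We determined the full-batch oracle complexity of learning smooth and Lipschitz convex losses in $\ell_p$, $p>2$. Uniformly convex regularization attains it, with fewer calls than previously shown, but a polynomial overhead over optimization is necessary.

Two questions remain. For $3\le\kappa<p$ our bounds prove a polynomial gap without determining its exponent. Also, our instances have large polynomial dimension, so the complexity for $d$ close to $n$ is open.

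## Appendix A. Supporting lemmata

Let $\mathcal H$ be a finite nonempty family of $\Lambda$-Lipschitz affine functions, called *pieces*, and let $w>0$ be a *width*. If $\kappa\le2$, set $s=1$ and
$$\operatorname{smax}\mathcal H(x)=\min_h\Big\{\max\mathcal H(x+h)+\frac{\Lambda^2}{w}\|h\|^2\Big\}. \tag{4}$$
If $\kappa\ge3$, choose $s>\kappa$ and let $\operatorname{smax}\mathcal H(x)$ be the solution $\xi$ of
$$\sum_{A\in\mathcal H}\Big(1+\frac{A(x)-\xi}{w}\Big)_+^s=1. \tag{5}$$
Subfamilies are always smoothed with the same $\Lambda,w,s$.

**Lemma 9 (Smoothed maxima).** In both cases the following hold.

1. $\operatorname{smax}\mathcal H$ is convex, differentiable, $\Lambda$-Lipschitz, and within $w$ of $\max\mathcal H$.
2. Deleting pieces does not increase it, and $\operatorname{smax}\{0\}=0$.
3. Deleting pieces with $A(x)<\max\mathcal H(x)-2w$ does not change its value at $x$.
4. $\|\nabla^j\operatorname{smax}\mathcal H\|\le C\Lambda^j(s/w)^{j-1}$ for $j\le\kappa$. For (5), we assume here that at each point of $3\mathcal B$ at most $\exp(s)$ pieces are within $w$ of the maximum.

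*Proof.* Consider (4). Infimal convolution preserves convexity and the Lipschitz constant, and statement 2 is immediate. Comparison with $h=0$ shows that a minimizer satisfies $\Lambda\|h\|\le w$, also for any subfamily. This gives the approximation bound and statement 3.

The inequality $\|h+y\|^2+\|h-y\|^2\le2\|h\|^2+2(p-1)\|y\|^2$ [BCL94] bounds the second difference of (4) in direction $y$ by $2(p-1)\Lambda^2\|y\|^2/w$. For a convex function, this implies differentiability and statement 4.

Now consider (5). Its left side is strictly decreasing in $\xi$ while positive. It is at least one at $\xi=\max\mathcal H(x)$ and zero at $\xi=\max\mathcal H(x)+w$. So the solution is unique and lies in this interval, and only pieces within $w$ of the maximum contribute. Statements 2 and 3 follow. The epigraph of the solution is the set where the left side is at most one, which is convex. The solution is $C^\kappa$ by the implicit function theorem.

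Restrict to a line of unit speed and write $v_A=1+(A-\xi)/w$. Differentiating (5) shows that $\xi'$ is a convex combination of the slopes $A'$. Hence $|\xi'|\le\Lambda$ and $|v_A'|\le2\Lambda/w$.

Since $0\le(v_A)_+\le1$, Hölder's inequality gives $1\le\sum_A(v_A)_+^{s-l}\le\exp(l)$ for $l\le\kappa$. Let $j\ge2$, and suppose $s|v_A^{(l)}|\le C(s\Lambda/w)^l$ for $l<j$. Differentiate (5) $j$ times. The term containing $\xi^{(j)}$ is $-(s/w)\,\xi^{(j)}\sum_A(v_A)_+^{s-1}$. By Faà di Bruno's formula, the other terms total at most $C(s\Lambda/w)^j$ in absolute value. As $v_A^{(j)}=-\xi^{(j)}/w$, this continues the induction and bounds $\xi^{(j)}$. Polarization gives statement 4. ∎

Fix a convex $C^\infty$ function $\chi$ with $\chi(t)=0$ for $t\le1$ and $\chi(t)=t-3/2$ for $t\ge2$. Put $\chi_\omega(t)=\omega\chi(t/\omega)$. This function is nondecreasing and satisfies
$$(t-2\omega)_+\le\chi_\omega(t)\le t_+. \tag{6}$$

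**Lemma 10 (Composition).** Let $0\le\zeta\le1$ and $\Omega\ge\omega^{-2}$. If $\|\nabla^j\Psi\|\le C\omega(\omega^{-2j}+\zeta\Omega^j)$ for $j\le\kappa$, then $\chi_\omega\circ\Psi$ satisfies the same bounds with a larger $C$.

*Proof.* We have $|\chi_\omega^{(l)}|\le C\omega^{1-l}$. So each term of the chain rule of order $j$ is at most $C\omega\prod_i(\omega^{-2j_i}+\zeta\Omega^{j_i})$, where $\sum_ij_i=j$. In the expanded product, one term is $\omega^{-2j}$ and every other term is at most $\zeta\Omega^j$. ∎

## Appendix B. Proofs for results in Section 3

### B.1 Proof of Lemma 3

Let $\tilde x$ minimize $f$ on $\mathcal B$, and put $B(x)=f(x)-f(\tilde x)-\langle\nabla f(\tilde x),x-\tilde x\rangle$. Then $B\ge0$ everywhere, and $B\le\delta f$ on $\mathcal B$ by first-order optimality. With $h=\hat x-x'$, smoothness on $3\mathcal B$ gives
$$B(\hat x)\le B(x'+h)+B(x'-h)\le2\,\delta f(x')+\|h\|^2.$$
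By convexity of $f_S$,
$$\langle\nabla f(\tilde x),\hat x-\tilde x\rangle\le\mathcal E_{\rm opt}(\hat x)+2\|\nabla f(\tilde x)-\nabla f_S(\tilde x)\|_*.$$
The dual space has Rademacher type $p/(p-1)$ with constant one. By symmetrization, the last norm has expectation at most $2n^{-1/p}$. Adding the two displays proves the lemma. ∎

### B.2 Proof of Theorem 4

Write $\psi=\|\cdot\|^p$ and $\Phi=f_S+\varepsilon\psi$. If $g$ is convex and $v$ minimizes $g+\mu\psi$ on $\mathcal B$, then uniform convexity ([Nes18, Lemma 4.2.3], applied coordinatewise) gives
$$(g+\mu\psi)(x)\ge(g+\mu\psi)(v)+c\mu\|x-v\|^p\qquad(x\in\mathcal B). \tag{7}$$

**The method.** Take weights $0=A_0<A_1=1<A_2<\cdots$, and put $\alpha_t=1-A_{t-1}/A_t$. Start from $x_0=v_0=0$ and $\phi_0=0$. Step $t$ uses the map $X_t(v)=(1-\alpha_t)x_{t-1}+\alpha_tv$ and makes two calls.

1. Query $X_t(v_{t-1})$, and let $P_t$ be the Taylor polynomial of $f_S$ there, of degree $\max\{1,\kappa-1\}$. Let $\tilde v_t$ minimize $\phi_{t-1}+A_t(\alpha_t\varepsilon\psi+P_t\circ X_t)$ on $\mathcal B$.
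2. Query $x_t=X_t(\tilde v_t)$, and let $l_t$ be the linearization of $f_S$ there. Put $\phi_t=\phi_{t-1}+\alpha_tA_t(l_t+\varepsilon\psi)$, and let $v_t$ minimize $\phi_t$ on $\mathcal B$.

For $\kappa=1$, gradients are replaced by subgradients. We output $\hat x=x_{\lfloor T/2\rfloor}$. The case $T=1$ is trivial.

**Convergence.** Let $s_t=\max\{\|\tilde v_t-v_{t-1}\|,\|v_t-\tilde v_t\|\}\le2$. The vector $g_t=\nabla P_t(x_t)-\nabla f_S(x_t)$ satisfies $\|g_t\|_*\le2(\alpha_ts_t)^{\kappa-1}$. By first-order optimality, $\tilde v_t$ minimizes the convex function $\phi_t+\alpha_tA_t\langle g_t,\cdot\rangle$ on $\mathcal B$. Two applications of (7) give
$$\phi_t(v_t)\ge\phi_t(\tilde v_t)+c\varepsilon A_t\|v_t-\tilde v_t\|^p-2A_t(\alpha_ts_t)^\kappa,$$
$$\phi_t(\tilde v_t)\ge\phi_{t-1}(v_{t-1})+c\varepsilon A_{t-1}\|\tilde v_t-v_{t-1}\|^p+\alpha_tA_t(l_t+\varepsilon\psi)(\tilde v_t).$$
By convexity, $A_t\Phi(x_t)\le A_{t-1}\Phi(x_{t-1})+\alpha_tA_t(l_t+\varepsilon\psi)(\tilde v_t)$. Hence $G_t=A_t\Phi(x_t)-\phi_t(v_t)$ satisfies
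$$G_t-G_{t-1}\le2A_t(\alpha_ts_t)^\kappa-c\varepsilon A_{t-1}s_t^p. \tag{8}$$
In particular $G_1\le C$. Since $\phi_t\le A_t\Phi$, we also have $\Phi(x_t)-\Phi(x_\varepsilon)\le G_t/A_t$.

**Case 1 ($\kappa<p$).** Take $A_t=t^{\kappa p/(p-\kappa)}$. For $t\ge2$ we have $\alpha_t\le C/t$ and $A_{t-1}\ge cA_t$. Maximizing over $s_t$ bounds (8) by $C\varepsilon^{-\kappa/(p-\kappa)}$. Therefore
$$\Phi(\hat x)-\Phi(x_\varepsilon)\le CT^{1-\kappa p/(p-\kappa)}\varepsilon^{-\kappa/(p-\kappa)}=C\varepsilon\rho^p.$$
As $\rho\le1$, this gives $\mathcal E_{\rm opt}(\hat x)\le C\varepsilon$, and (7) gives $\|\hat x-x_\varepsilon\|\le C\rho$. Now combine (3) with the Lipschitz bound if $\kappa=1$, and with Lemma 3 if $\kappa\ge2$. The term $n^{-1/p}$ is absorbed, since it is at most $\max\{\varepsilon,(n\varepsilon)^{-1/(p-1)}\}$.

**Case 2 ($\kappa=p$).** Take $\varepsilon=\max\{n^{-1/p},(C_1\log(2T)/T)^p\}$, which we may assume is at most one. For $t\geq2$, take $\alpha_t=c_1\varepsilon^{1/p}$, with $c_1\le1/2$ small enough that (8) is nonpositive. For large $C_1$,
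$$\Phi(\hat x)-\Phi(x_\varepsilon)\le C\exp(-c_1\varepsilon^{1/p}T/2)\le C\varepsilon^{p+1}.$$
Thus $\|\hat x-x_\varepsilon\|\le C\varepsilon$, and (3) completes the proof. ∎

### B.3 Proof of Theorem 5

We construct a random instance and allow the queries and the output to lie in $3\mathcal B$. Extra coordinates can be ignored by the losses, so one dimension $d\le(2nT)^C$ suffices.

**Step 1: Parameters.** Put
$$J=2T,\qquad m=50n^2,\qquad \beta=\sqrt{p/\kappa}>1,\qquad \beta'=1-1/\beta.$$
Let $K$ be the least positive integer with $\beta^{K-1}\ge C_0\log(2n)$. For $0\le k\le K$, define
$$\theta_k=\rho^p\exp(-\beta^{K-k}),\quad \omega_k=\frac1{100(K+1-k)^2},\quad \eta_k=\frac{\omega_k}{100J},\quad \Lambda_k=\frac{4}{\omega_k}\Big(\frac J{\theta_k}\Big)^{1/p}.$$
Choose the constant $C_0$ so large that
$$\theta_1\le(100m)^{-p},\qquad n^{2\kappa}\le\exp(\beta'\beta^{K-1}/2). \tag{9}$$
The tolerance is $\tau=\eta_0\omega_0^4/m$.

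The sequences $\theta_k,\omega_k,\eta_k$ increase, and $\Lambda_k$ decreases. We have $\theta_K<1/2$, $\omega_k\le4\omega_{k-1}$ and $\sum_k\omega_k<1/60$. The numbers $\theta_0,\omega_0,\tau$ are at least $(2nT)^{-C}$. The assumption on $n$ gives $K\le CT^{r/(4p)}$, so
$$\varepsilon\sum_k\omega_k^{1-2\kappa}\le C\varepsilon K^{4\kappa}\le C. \tag{10}$$

A point $x$ consists of blocks $x_0,\dots,x_K\in\mathbb R^N$, where $N$ is fixed in Step 5. After rescaling the coordinates, the $\ell_p$-norm reads
$$\|x\|^p=\sum_{k=0}^K\frac{\omega_k^p}{N}\sum_{i=1}^N|x_{k,i}|^p.$$

**Step 2: The losses.** Let $P$ be uniform on $[m]$. The letter $b$ ranges over the $n$-element subsets of $[m]$. Draw the following, all independently.

- Each coordinate receives a uniform sign $\sigma_{k,i}$.
- Each coordinate of block $0$ receives a label. It is $0$ with probability $1/2$, and each $z\in[m]$ with probability $1/(2m)$.
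- For every $b$, each coordinate of block $k\ge1$ receives a $b$-label. It is $0$ with probability $1-\theta_k$, and each $j\in[J]$ with probability $\theta_k/J$.

A *cell* is the set of coordinates of a block with a given label or $b$-label. If that label has probability $\pi$, the *signed average* of the cell is the linear function
$$x\mapsto\frac1{N\pi}\sum_{i\in\text{cell}}\sigma_{k,i}x_{k,i}.$$
We denote these averages by $y_0,\dots,y_m$ in block $0$, and by $a_{k,b,0},\dots,a_{k,b,J}$ in block $k\geq1$. The cells with $j\ge1$ are the ones erased when the sample is $b$.

The draw is *balanced* if every cell, and every intersection of a $b$-cell with a $b'$-cell of the same block for $b\ne b'$, has size within a factor $1\pm\tau$ of its expectation. In that case a signed average in block $k$ is $(2\pi^{-1/p}/\omega_k)$-Lipschitz, by Hölder's inequality.

In block $0$, define
$$u_b=y_0+\frac1m\sum_{z\in b}y_z,\qquad g=y_0+\frac1m\sum_{z=1}^m\chi_{\omega_0/4}(y_z),\qquad a_0=\chi_{\omega_0}(g).$$
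The coefficient of $x_{0,i}$ in $u_b$ is $2\sigma_{0,i}/N$ if its label lies in $b\cup\{0\}$, and zero otherwise. So $u_b$ does not reveal how its support splits into cells.

For $k\ge1$, put $a_k=\frac1N\sum_i\sigma_{k,i}x_{k,i}$ and $\Delta_{k,b,j}=a_{k,b,0}-a_{k,b,j}$. Define
$$e_{k,b}=a_{k,b,0}-a_k=\frac{\theta_k}J\sum_{j=1}^J\Delta_{k,b,j},\qquad M_{k,b}=\max_{j\in[J]}\big(|\Delta_{k,b,j}|-j\eta_k\big).$$
Consecutive blocks are linked by
$$R_{1,b}=m|u_b|-\frac{e_{1,b}}{\theta_1}+2M_{1,b},\qquad R_{k,b}=\frac{e_{k-1,b}-e_{k,b}}{\theta_k}+2M_{k-1,b}+2M_{k,b}\quad(k\ge2).$$
Expanding the maxima and absolute values writes $R_{k,b}$ as a maximum of at most $4J^2$ affine pieces. For a balanced draw, $\Delta_{k,b,j}$ is $\Lambda_k$-Lipschitz, and $mu_b$ is $\Lambda_0$-Lipschitz by (9). So each piece is $6\Lambda_{k-1}$-Lipschitz.

Let $\mathcal H_k$ contain these pieces for all $b$, together with the constant $\omega_k/20$. Smooth it with $\Lambda=6\Lambda_{k-1}$ and width $w_k=\eta_{k-1}/2\le\omega_k/400$, and put
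$$\Psi_k=a_{k-1}-a_k+\theta_k\operatorname{smax}\mathcal H_k.$$

To penalize the last erasure, let
$$q_b=a_K-\frac1T\sum_{j>T}a_{K,b,j},\qquad \mathcal Q_z=\{0\}\cup\{q_b-1/8:\ z\notin b\}.$$
The second term of $q_b$ is a signed average over labels of total probability $\theta_K/2$, so $q_b$ is $(C/\rho)$-Lipschitz. Smooth $\mathcal Q_z$ with this constant and width $1/32$. The losses are
$$\ell(x;z)=\varepsilon\Big(-y_0-\frac nm\,y_z+\sum_{k=1}^K\chi_{\omega_k}(\Psi_k)\Big)+8\rho^\kappa\operatorname{smax}\mathcal Q_z. \tag{11}$$
They are convex and differentiable.

Write $D_{k,b}=\max_j|\Delta_{k,b,j}|$. We have $|e_{k,b}|\le\theta_kD_{k,b}$ and $D_{k,b}-\omega_k/100\le M_{k,b}\le D_{k,b}$. Hence, at every point,
$$\begin{aligned}D_{k-1,b}+D_{k,b}-\omega_k/25&\le R_{k,b}\le3(D_{k-1,b}+D_{k,b})\qquad(k\ge2),\\ D_{1,b}-\omega_1/25&\le R_{1,b}-m|u_b|\le3D_{1,b}.\end{aligned} \tag{12}$$

**Step 3: Regularity.** We show that $\|\nabla^j\ell(\cdot;z)\|\le C\lambda$ for $j\le\kappa$ whenever the draw is balanced.

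For $\kappa\ge3$ we must first choose the exponents in (5). Fix $x\in3\mathcal B$ and a block $l\ge1$, and suppose that $L$ sets $b$ satisfy $D_{l,b}(x)\ge\omega_l/150$. For each of them, represent a maximizing functional $\pm\Delta_{l,b,j}$ by a vector, using the inner product $\frac1N\sum_iv_iv_i'$.

By balance, these vectors have squared length at most $4J/\theta_l$ and pairwise inner products at most $4\tau$. The block $x_l$ has length at most $3/\omega_l$. Applying Cauchy–Schwarz to the sum of the vectors gives
$$(L\omega_l/150)^2\le9\omega_l^{-2}\big(4LJ/\theta_l+4L^2\tau\big).$$
By the choice of $\tau$, the term in $\tau$ is at most half of the left side. So $L\le CJ/(\theta_l\omega_l^4)$.

For $k\ge2$, a piece of $R_{k,b}$ within $w_k$ of $\max\mathcal H_k$ has value at least $\omega_k/25$. By (12), the set $b$ is then counted above for $l=k-1$ or $l=k$. So an exponent $s_k\le C\beta^{K-k}\log(2T)$ is admissible in Lemma 9. Since $|q_b|\le2D_{K,b}$, an exponent $s\le C\log(2T)$ is likewise admissible for $\mathcal Q_z$. For $\mathcal H_1$ we count all pieces and take $s_1\le Cn^2\log(2T)$. Using (9), we obtain for every $k$
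$$s_k^{\kappa-1}\le C\lambda\exp(\beta'\beta^{K-k}/2). \tag{13}$$
This also holds for $\kappa\le2$, where $s_k=1$.

We now bound the terms of (11). The linear term is $(C\varepsilon/\omega_0)$-Lipschitz, because $(n/m)(2m)^{1/p}\le1$, and this is bounded by (10). The $j$-th derivative of the penalty is at most $C\rho^{\kappa-j}\lambda\le C\lambda$, by Lemma 9.

The cells of block $0$ are disjoint. So for $j\le\kappa<p$, Jensen's inequality gives
$$\frac1m\sum_{z=1}^m|y_z(h)|^j\le\frac CN\sum_i|h_{0,i}|^j\le C\omega_0^{-j}\|h\|^j.$$
Thus $\|\nabla^jg\|\le C\omega_0^{1-2j}$, and Lemma 10 with $\zeta=0$ gives the same bound for $a_0$.

By Lemma 9, the function $\Psi_k$ therefore satisfies the hypothesis of Lemma 10 with $\omega=\omega_k$, $\Omega=\Lambda_{k-1}s_k/w_k$ and $\zeta=\theta_kw_k/(s_k\omega_k)$. Hence
$$\|\nabla^j(\chi_{\omega_k}\circ\Psi_k)\|\le C\Big(\omega_k^{1-2\kappa}+\theta_k\Lambda_{k-1}^\kappa(s_k/w_k)^{\kappa-1}\Big)\le C\omega_k^{1-2\kappa}\Big(1+s_k^{\kappa-1}T^r\theta_k\theta_{k-1}^{-\kappa/p}\Big).$$
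By (1) and the definition of $\theta_k$,
$$\varepsilon T^r\theta_k\theta_{k-1}^{-\kappa/p}=\exp(-\beta'\beta^{K-k}).$$
Multiply the preceding bound by $\varepsilon$ and sum over $k$. By (10) and (13), the total is at most
$$C+C\lambda\sum_{i\ge0}(i+1)^{4\kappa}\exp(-\beta'\beta^i/2)\le C\lambda.$$

**Step 4: What the oracle shows.** Fix a sample with $n$ distinct elements, and regard $S$ as one of the sets $b$. Put $\bar u=\frac m{m+n}u_S$. For $1\le t\le T+1$, call a point *$t$-typical* if the following hold there:

- **(T1)** $|a_{k,S,j}|<\tau$ for $k\ge1$ and $j\ge t$;
- **(T2)** $|a_{k,b,j}-a_k|<\tau$ for $k\ge1$, $b\ne S$ and all $j$;
- **(T3)** $|y_z-\bar u|<\tau$ for $z\in S\cup\{0\}$, and $|y_z|<\tau$ for all other $z$.

Let $\widetilde{\mathcal H}_k$ consist of the pieces of $R_{k,S}$ whose indices $j$ are all at most $t$. Define $\widetilde\Psi_k$ like $\Psi_k$, with $\widetilde{\mathcal H}_k$ in place of $\mathcal H_k$ and with $\tilde a_0=\chi_{\omega_0}\big(u_S-\frac{3n\omega_0}{8m}\big)$ in place of $a_0$. Put
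$$\tilde f_t=\varepsilon\Big(-u_S+\sum_{k=1}^K\chi_{\omega_k}(\widetilde\Psi_k)\Big).$$

**Lemma 11.** For a balanced draw, $f_S=\tilde f_t$ on the open set of $t$-typical points.

*Proof.* Evaluate all functions at a $t$-typical point. The linear terms in (11) average to $-\varepsilon u_S$.

If $z\in S$, every set $b$ occurring in $\mathcal Q_z$ differs from $S$. So $|q_b|<\tau$ by (T2), and the penalty vanishes by Lemma 9.

Next, $a_0=\tilde a_0$. Indeed, if $\bar u\ge0.6\,\omega_0$, then (T3) gives $g=u_S-\frac{3n\omega_0}{8m}$. Otherwise both of these numbers are below $\omega_0$, and $a_0=\tilde a_0=0$.

It remains to compare the $k$-th terms of the two sums. Since $\widetilde\Psi_k\le\Psi_k$, both terms vanish if $\Psi_k\le\omega_k$. So assume that $\Psi_k>\omega_k$. Put $D_{0,S}=|\bar u|$ and $D=D_{k-1,S}+D_{k,S}$. We record three estimates:
$$|a_l|\le2D_{l,S}+\tau\quad(l\ge0),\qquad D_{l,b}\le2\tau\quad(l\ge1,\ b\ne S),$$
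$$m|u_b|\le m|u_S|-D_{0,S}+2m\tau\quad(b\ne S).$$
For $l\geq1$, the first follows from (T1) and $a_l=\Delta_{l,S,J}+a_{l,S,J}-e_{l,S}$. For $l=0$ it follows from $0\le\tilde a_0\le|u_S|$. The second follows from (T2). The third holds because $u_b$ is within $2\tau$ of $(1+|b\cap S|/m)\bar u$, by (T3).

Combine these estimates with (12) and $m\theta_1\le1/100$. They give $\theta_k\max\mathcal H_k\le3D+\omega_k/20$, and so
$$\Psi_k\le5D+\omega_k/10.$$
They also show that the constant piece, and every piece with $b\ne S$, is at most
$$R_{k,S}-D+0.09\,\omega_k.$$
The first bound forces $D>0.18\,\omega_k$. By the second, all those pieces lie more than $2w_k$ below the maximum.

Finally, let $j>t$, and let $l\ge1$ belong to $\{k-1,k\}$. By (T1),
$$|\Delta_{l,S,j}|-j\eta_l\le|\Delta_{l,S,t}|+2\tau-(t+1)\eta_l\le M_{l,S}-(\eta_l-2\tau).$$
So a piece of $R_{k,S}$ that uses such an index lies below the maximum by at least $2(\eta_l-2\tau)>2w_k$. Statement 3 of Lemma 9 now gives $\Psi_k=\widetilde\Psi_k$. ∎

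For $t\ge0$, let $\mathcal G_t$ be the $\sigma$-field generated by the coefficients of $u_S$, all $S$-labels, and the signs in blocks $k\ge1$ whose $S$-label is at most $t$.

**Lemma 12.** The function $\tilde f_t$ is determined by $\mathcal G_t$.

*Proof.* This is clear for $u_S$ and $\tilde a_0$. Let $L_1=-a_1$, and let $L_k=a_{k-1}-a_k$ for $k\ge2$. By the definition of $e_{k,S}$, each piece of $\widetilde{\mathcal H}_k$ has the form $(A-L_k)/\theta_k$, where $A$ is a fixed affine combination of $u_S$ and the $a_{l,S,j}$ with $j\le t$.

The smoothing (5) commutes with adding one function to all pieces. So $L_k$ cancels from $L_k+\theta_k\operatorname{smax}\widetilde{\mathcal H}_k$. For the smoothing (4), this sum equals
$$\min_h\Big\{\max_AA(x+h)-L_k(h)+\text{const}\cdot\|h\|^2\Big\}.$$
The functions $A$ do not involve coordinates whose $S$-label exceeds $t$. On those coordinates, substitute $h_{l,i}\mapsto\sigma_{l,i}h_{l,i}$. This preserves $\|h\|$ and removes the unknown signs from $L_k(h)$. ∎

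**Step 5: All queries are typical.** Fix $S$ as above, and fix the method's randomness. Run the method against a simulated oracle that answers call $t$ from $\tilde f_t$. If the method is undefined on a transcript, let it choose $0$. Let $x^{(1)},\dots,x^{(T)}$ be the queries and $x^{(T+1)}$ the output. By Lemma 12, the point $x^{(t)}$ is $\mathcal G_{t-1}$-measurable.

Conditionally on $\mathcal G_{t-1}$, different coordinates remain independent. The linear forms in (T1)–(T3), evaluated at $x^{(t)}$, have conditional mean zero:

- In (T1), the signs on the cell are still uniform.
- In (T2), the $b$-labels are independent of all signs and of $\mathcal G_{t-1}$.
- In (T3), a coordinate in the support of $u_S$ has label $0$ with probability $m/(m+n)$, and each label $z\in S$ with probability $1/(m+n)$. Outside this support the signs are uniform.

Let $\pi_0=\min\{1/(2m),\theta_0/J\}$. Each form is a sum of independent terms bounded by $C|x^{(t)}_{k,i}|/(N\pi_0)$, and $\frac1N\sum_i|x^{(t)}_{k,i}|^2\le9/\omega_0^2$. By Hoeffding's inequality, each condition fails with probability at most
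$$2\exp(-cN\tau^2\pi_0^2\omega_0^2).$$
Similarly, each balance condition fails with probability at most $2\exp(-2N\tau^2\pi_0^4)$.

The logarithm of the total number of conditions is $O(n\log(2n)+\log T)$. So for some $N\le(2nT)^C$, with probability at least $0.99$, the draw is balanced and every $x^{(t)}$ is $t$-typical. On this event, Lemma 11 and induction on $t$ show that the simulated run is the true run.

The sample has distinct elements with probability at least $1-n^2/(2m)=0.99$. By averaging, there is a fixed balanced draw with the following property. With probability at least $0.9$ over $S$ and the method's randomness, the sample has distinct elements and $\hat x$ is $(T+1)$-typical.

**Step 6: The risk of the output.** Let $x^\circ$ equal $\sigma$ on the blocks $k\ge1$ and on cell $0$ of block $0$, and zero elsewhere. Then $\|x^\circ\|\le\sum_k\omega_k<1$.

At $x^\circ$, balance gives $|y_0-1|\le\tau$, $D_{k,b}\le2\tau$ and $|q_b|\le\tau$. Also $y_z=0$ for $z\ge1$, $a_0\le1$, and $a_k=1$ for $k\ge1$. So the penalty vanishes. By (9) and (12), $\Psi_1\le0.02$ and $\Psi_k\le\omega_k$ for $k\ge2$. Therefore
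$$\ell(x^\circ;z)\le-0.9\,\varepsilon\qquad\text{for all }z. \tag{14}$$

At any point, the constant piece gives $\operatorname{smax}\mathcal H_k\ge0$, and (6) gives $a_0\ge u_b-3\omega_0$ for every $b$. Applying (6) again and telescoping,
$$\sum_{k=1}^K\chi_{\omega_k}(\Psi_k)\ge a_0-a_K-2\sum_{k\ge1}\omega_k\ge u_b-a_K-0.05.$$
The empirical mean of $y_0+\frac nmy_z$ is $u_S$, and its population mean is the average of $u_b$ over all $b$.

Put $a=a_K(\hat x)$. By (T1), $q_S(\hat x)\ge a-\tau$. So $\operatorname{smax}\mathcal Q_z(\hat x)\ge(a-1/4)_+$ for every $z\notin S$, and these $z$ have probability at least $1/2$. Together with (14), this gives
$$f_S(\hat x)-f_S(x^\circ)\ge\varepsilon(0.85-a),\qquad f(\hat x)-f(x^\circ)\ge\varepsilon(0.85-a)+4\rho^\kappa(a-1/4)_+.$$
If $a\le1/2$, both differences are at least $\varepsilon/3$. If $a>1/2$, the second is at least $a(2\rho^\kappa-\varepsilon)\ge\rho^\kappa/2$, because $\varepsilon\le\rho^\kappa$.

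By Step 3, dividing the losses by $C\lambda$ places them in $\mathcal F_\kappa$. This factor does not depend on the draw, so Steps 4 and 5 apply unchanged to the rescaled losses. ∎

## Appendix C. Proofs for results in Section 4

### C.1 Proof of Corollary 6

Apply Theorem 5 with $\varepsilon=T^{-r\kappa/p}$. Then $\rho^\kappa=\varepsilon$, so both alternatives give $\delta f(\hat x)\ge c\varepsilon/\lambda$. Moreover, for $d>48n$ every estimator has expected excess risk at least $cn^{-1/p}$ for some $1$-Lipschitz linear losses [VMR24, Theorem 7]. These losses belong to every $\mathcal F_\kappa$.

For the upper bounds, apply Theorem 4. Take $\varepsilon=\max\{n^{-1/p},T^{-r\kappa/p}\}$ if $\kappa\le2$, and $\varepsilon=\max\{n^{-1/p},T^{-2r/(p-\kappa+2)}\}$ otherwise.

For $\kappa\le2$, the two terms balance at $T\asymp n^{1/(r\kappa)}$, where the restriction on $n$ holds for large $n$. Smaller budgets are covered because $\mathfrak R_\kappa$ is nonincreasing in $T$. ∎

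### C.2 Proof of Corollary 7

Let $c_0\le1$ be the constant in the conclusion of Theorem 5, and take $\varepsilon=3AT^{-\gamma}/c_0$. This is admissible for large $T$, since $2r/p<\gamma\le r$.

By Markov's inequality, the first alternative has probability at most $1/3$. So the second has probability at least $1/2$, and $\mathbb E[\delta f(\hat x)]\ge c_0\rho^2/2$. Since $\gamma>2r/p$, we have $AT^{-\gamma}=o(\rho^2)$. Then (2) gives $\mathcal E_{\rm stab}\ge c_0\rho^2/4$ for large $T$. Substituting (1) gives the stated bound. ∎

### C.3 Proof of Remark 8

The first-derivative bounds in Step 3 are global, so the rescaled losses are $1$-Lipschitz on $\mathbb R^d$. Add $2\chi(\|x\|)$ to each of them. This function is convex, $C$-smooth, nonnegative and zero on $\mathcal B$. It is known in advance, so it reveals nothing about the draw.

Its radial slope is $2$ outside $2\mathcal B$. Hence every loss, and every average of losses, has its global minimizers in $2\mathcal B$. The proof of Theorem 5 allows queries and outputs in $3\mathcal B$ and compares the output with $x^\circ\in\mathcal B$. It therefore applies with $3\mathcal B$ as the domain, and rescaling by constants restores the normalization. ∎
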